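# Smaller and Stronger Exact Formulations for Robust Surgery Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Mixed Integer Linear Programming (MILP) formulations of the two-stage robust surgery scheduling problem (*2SRSSP*) with $n$ surgeries, $m\le n$ identical operating rooms and an integer budget of uncertainty $\tau$. Only the opening and assignment variables may be integer. The known compact exact formulation has $\Theta(mn\tau)$ variables and constraints. The overtime in its linear relaxation can be smaller, by a factor of order $m$, than in the relaxation of the model that lists every scenario.

We give an exact formulation of size $O(n(m+\tau))$ for which this factor is at most $2$. For polynomially bounded integer data, size $O(mn\log^4 n)$ also suffices. For every $\varepsilon\in(0,1]$, we give an exact formulation of size $n^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ for which the factor is at most $1+\varepsilon$. This is nearly best possible: in the worst case, factor $1+\varepsilon$ requires size $n^{\Omega(1/\varepsilon)}$ for small fixed $\varepsilon$, and factor $1$ requires size $2^{\Omega(n)}$.

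## 1 Introduction

A hospital must decide how many operating rooms (ORs) to staff, and which surgeries to place in each, before it knows how long the surgeries will take. *2SRSSP* models this decision by charging for each open OR and for the largest overtime that a limited number of delays can cause.

Bansal et al. (2025) proved that *2SRSSP* has an exact monolithic MILP formulation of polynomial size. Their computed bounds improved substantially when they appended the constraints of a few delay scenarios, and they proposed tighter reformulations as a subject for further work.

In this paper we improve their result in both size and strength. In particular, we show that an exact formulation of polynomial size can capture all of the exponentially many scenarios to any fixed relative accuracy, even at fractional points. We also show that it cannot capture them without loss.

### 1.1 Problem statement

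Let $N=\{1,\dots,n\}$ be the surgeries and $M=\{1,\dots,m\}$ the ORs, with $n\ge2$ and $m\le n$. Surgery $i$ lasts $d_i^l$, or $d_i^l+d_i^\circ$ if it is delayed. An open OR costs $c^f$ and provides $U$ units of time. A unit of overtime costs $c^\circ$. All data are nonnegative rationals, and the budget $\tau$ is an integer with $1\le\tau\le n$.

Let $\bar X$ be the set of $(\mathbf x,\mathbf y)\in[0,1]^m\times[0,1]^{n\times m}$ that satisfy

$$\sum_{j\in M}y_{i,j}=1,\qquad y_{i,j}\le x_j\qquad(i\in N,\ j\in M)\tag{1a}$$

and the symmetry-breaking constraints of Denton et al. (2010),

$$x_j\ge x_{j+1}\ \ (j<m),\qquad \sum_{j=1}^k y_{k,j}=1\ \ (k\in M),\qquad \sum_{k=j}^{\min\{i,m\}}y_{i,k}\le\sum_{l=j-1}^{i-1}y_{l,j-1}\ \ (2\le j\le\min\{i,m\}).\tag{1b}$$

Let $X$ be the set of binary points of $\bar X$. Given (1a), constraints (1b) hold whenever $x_j=y_{j,j}=1$ for all $j\in M$. We use no other property of (1b), so our results also hold without it.

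A *scenario* is a set $S\subseteq N$ with $|S|=\tau$. For $(\mathbf x,\mathbf y)\in\bar X$, define

$$a_j=\sum_{i\in N}d_i^ly_{i,j}-Ux_j,\qquad F_S(\mathbf x,\mathbf y)=\sum_{j\in M}\Big(a_j+\sum_{i\in S}d_i^\circ y_{i,j}\Big)^+,\qquad F=\max_S F_S.\tag{2}$$

Then *2SRSSP* is

$$\min\Big\{c^f\sum_{j\in M}x_j+c^\circ\beta\ \Big|\ (\mathbf x,\mathbf y)\in X,\ \beta\ge F(\mathbf x,\mathbf y)\Big\}.$$

A *formulation* is a linear system in $(\mathbf x,\mathbf y,\beta)$ and continuous auxiliary variables whose projection $Q$ onto $(\mathbf x,\mathbf y,\beta)$ lies in $\bar X\times\mathbb R_+$. We call $Q$ its *relaxation*. Its *size* is the number of variables plus the number of constraints. A formulation is

- *valid* if $Q$ contains every $(\mathbf x,\mathbf y,\beta)$ with $(\mathbf x,\mathbf y)\in X$ and $\beta\ge F(\mathbf x,\mathbf y)$;
- *exact* if it is valid and $Q$ has no other point with $(\mathbf x,\mathbf y)\in X$;
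- *$\gamma$-strong* if $\gamma\beta\ge F(\mathbf x,\mathbf y)$ at every point of $Q$, including the fractional ones.

Requiring $(\mathbf x,\mathbf y)$ to be binary in an exact formulation gives a monolithic MILP for *2SRSSP*.

The *all-scenario model*, which imposes $\beta\ge F_S$ for all $\binom n\tau$ scenarios, is exact and $1$-strong. A $\gamma$-strong formulation attains at least $1/\gamma$ of that model's Linear Programming (LP) bound at every node of a *branch & bound* tree on $(\mathbf x,\mathbf y)$. Strength is not an integrality gap. Indeed, the least achievable overtime has no polynomial-time multiplicative approximation unless P = NP, because deciding whether it is zero contains the partition problem.

### 1.2 Literature review

Denton et al. (2010) introduced the problem, together with a compact model that is conservative rather than exact (Ardestani-Jaafari and Delage 2021). Ardestani-Jaafari and Delage (2016, 2021) and Bansal et al. (2024) obtain other conservative models by dualizing LP relaxations of the second stage.

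Exact methods based on Column and Constraint Generation (`C&CG`, Zeng and Zhao 2013) appear in Neyshabouri and Berg (2017) and Bansal et al. (2021). Goldberg et al. (2026) show that finding a violated scenario at a fractional assignment is strongly NP-hard. They bound the total deviation, but their reduction uses unit deviations, for which the two kinds of budget agree.

The closest work is Bansal et al. (2025), who dualize a longest path model of the second stage. They obtain a formulation `vF` of size $\Theta(mn\tau)$, two formulations `zF` and `zF+L` of exponential size, and hybrids that also impose $\beta\ge F_S$ for selected scenarios. We know of no earlier exact formulation smaller than `vF`, and of no earlier constant strength guarantee for an exact formulation of polynomial size.

Several of our tools come from other settings. The linear encoding of Boolean circuits is due to Valiant (1982); see also Avis et al. (2019). Goemans (2015) used sorting networks to build formulations. Bazzi et al. (2017) approximate the knapsack cover inequalities in a sense similar to our notion of strength. Section 4.2 combines local distributions in the style of Sherali and Adams (1990), the separate treatment of valuable knapsack items (Sahni 1975, Bienstock 2008), and the double sampling argument used for $\varepsilon$-nets (Haussler and Welzl 1987). Our lower bound is a reduction to results of Rothvoss (2017) and Sinha (2018) on the matching polytope.

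### 1.3 Contributions

1. We show that the worst-case strength factor of `zF+L` has order $m$, even after fewer than $e^{\tau/8}$ scenarios are appended (Proposition 1).

2. We construct an exact $2$-strong formulation of size $O(n(m+\tau))$. For polynomially bounded integer data, we construct one of size $O(mn\log^4n)$ (Theorem 1). Since there are $mn$ assignment variables, the first size is optimal up to a constant when $\tau=O(m)$. The second is optimal up to logarithmic factors for all $m$ and $\tau$.

3. For $\varepsilon\in(0,1]$, we construct an exact $(1+\varepsilon)$-strong formulation of size $n^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ whose relaxation lies inside that of `zF+L` (Theorem 2).

4. We prove that, in the worst case, this exponent is optimal up to a factor $O(\log(2/\varepsilon))$, and that valid $1$-strong formulations need size $2^{\Omega(n)}$ (Theorem 3).

Section 2 analyzes the existing formulations. Section 3 reduces the size, and Section 4 strengthens the relaxation. Section 5 proves the lower bound, and Section 6 concludes.

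## 2 Strength of the longest path formulations

For $A\subseteq N$, let $\mu_k(A)$ be the largest total deviation of at most $k$ surgeries of $A$. Its Lovász extension is $\mu_k^L[\mathbf v]=\int_0^1\mu_k(\{i:v_i\ge t\})\,dt$. Write $\mathbf y_j=(y_{i,j})_{i\in N}$.

The exact formulation `zF+L` consists of (1), of $O(m\tau^2)$ longest path constraints involving variables $z_{j,k}$, and of the constraints $z_{j,k}\ge\mu^L_k[\mathbf y_j]$. Eliminating the auxiliary variables shows that its relaxation is given by $(\mathbf x,\mathbf y)\in\bar X$ and

$$\beta\ge\Lambda(\mathbf x,\mathbf y):=\max\Big\{\sum_{j\in M}\big(a_j+\mu^L_{k_j}[\mathbf y_j]\big)^+\ \Big|\ \mathbf k\in\mathbb Z_+^m,\ \sum_jk_j\le\tau\Big\}.\tag{3}$$

The relaxations of `vF` and `zF` contain this one. We first record a routine compact description.

**Lemma 1.** *There is a formulation of polynomial size with the same relaxation as* `zF+L`.

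*Proof.* Order the surgeries so that $d^\circ_{i_1}\ge\dots\ge d^\circ_{i_n}$. Put $N_r=\{i_1,\dots,i_r\}$ and $\delta_r=d^\circ_{i_r}-d^\circ_{i_{r+1}}\ge0$, where $d^\circ_{i_{n+1}}=0$. Then $\mu_k(A)=\sum_r\delta_r\min\{k,|A\cap N_r|\}$. Integration gives

$$\mu_k^L[\mathbf v]=\sum_{r=1}^n\delta_r\max_{S\subseteq N_r,\,|S|\le k}\sum_{i\in S}v_i=\sum_{r=1}^n\delta_r\min_{\theta\ge0}\Big(k\theta+\sum_{i\in N_r}(v_i-\theta)^+\Big),\tag{4}$$

where the second equality is LP duality. Each constraint $z_{j,k}\ge\mu_k^L[\mathbf y_j]$ therefore has a linear description of size $O(n^2)$. □

**Proposition 1.** *Formulation* `zF+L` *is $m$-strong. Conversely, for every $\tau$ and every $m$ divisible by $3$, there is an instance with $n=m+2\tau$ on which no hybrid of* `zF+L` *with fewer than $e^{\tau/8}$ scenarios is $\gamma$-strong for any $\gamma<m/3$.*

*Proof.* By (4), $\mu^L_\tau[\mathbf y_j]\ge\sum_{i\in S}d_i^\circ y_{i,j}$ for every scenario $S$. Hence each of the $m$ terms of $F_S$ is at most $\Lambda$.

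For the converse, write $m=3g$ and set $U=3\tau/(4g)$. Surgeries $1,\dots,m$ have $d_i^l=d_i^\circ=0$. The other $2\tau$ surgeries form a set $D$ and have $d_i^l=0$, $d_i^\circ=1$.

Let $Z$ be a uniformly random $\tau$-subset of $D$. For a scenario $S$, the hypergeometric variable $|S\cap Z|$ has mean at most $\tau/2$. It exceeds $3\tau/4$ with probability at most $e^{-\tau/8}$ (Hoeffding 1963). We can thus fix $Z$ so that $|S\cap Z|\le3\tau/4$ for every appended scenario.

Set $x_j=y_{j,j}=1$ for $j\in M$. Spread each surgery of $Z$ equally over the first $g$ ORs, and each surgery of $D\setminus Z$ equally over the other $2g$. Then $F_S=0$ for every appended scenario.

For $k\le\tau$, equation (4) gives $\mu_k^L[\mathbf y_j]=k/g$ if $j\le g$, and $k/(2g)$ otherwise. A term of (3) is positive only if $j\le g$ and $k_j>3\tau/4$, so at most one term is positive. Thus $\beta=\Lambda=\tau/(4g)$ is feasible for the hybrid, whereas $F\ge F_Z=\tau/4$. □

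This loss is visible in *branch & bound*. At the node that excludes $Z$ from the last $2g$ ORs, the all-scenario model forces $\beta\ge\tau-gU=\tau/4$, while the hybrid allows $\beta=3\tau/(4m)$.

## 3 Smaller exact formulations for *2SRSSP*

Call an affine expression in the variables a *bit* if the constraints force it to be $0$ or $1$ whenever $(\mathbf x,\mathbf y)\in X$. If $b$ and $b'$ are bits, so is $1-b$, and the constraints

$$0\le b''\le b,\qquad b''\le b',\qquad b''\ge b+b'-1\tag{5}$$

force the continuous variable $b''$ to equal $bb'$. If $e,e'\in[-H,H]$, the constraints

$$|e''-e|\le2Hb,\qquad|e''-e'|\le2H(1-b)\tag{6}$$

have the unique solution $e''=e$ when $b=0$, and $e''=e'$ when $b=1$.

By induction, any acyclic network of Boolean gates and selections (6) is evaluated correctly on $X$ by a linear system of proportional size. No new integer variables are needed.

### 3.1 A formulation for arbitrary data

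We first group the surgeries by OR. A single longest path computation can then serve all ORs, and it visits each surgery at most once.

**Proposition 2.** *2SRSSP has an exact formulation of size $O(n(m+\tau))$.*

*Proof.* Let $K=\min\{n,m\tau\}$, so that $K\ge m$. Let $H=mU+\sum_i(d_i^l+d_i^\circ)$. A *record* consists of a label written in binary, a real value and a flag. We use three kinds:

- A surgery record for $i$ has the index of its OR as label, value $d_i^\circ$ and flag $0$. Each digit of the label is a sum of variables $y_{i,j}$, and is a bit.
- A header for OR $j$ has label $j$, value $a_j$ and flag $1$.
- A blank has label $m+1$, value $0$ and flag $0$.

The network of Batcher (1968) sorts at most $2K$ records with $O(K\log^2(2K))$ comparators. We sort by label and break ties by initial position. Each comparator needs $O(\log(2K))$ gates and selections, so one sort has size $O(K\log^3(2K))$.

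List the surgeries by non-increasing $d_i^\circ$ and cut the list into $\lceil n/K\rceil$ batches of $K$ records, padding with blanks. Start with a buffer of $K$ blanks. For each batch:

1. Append the batch to the buffer and sort.
2. Simultaneously blank every record whose label equals the label $\tau$ positions earlier.
3. Sort again and keep the first $K$ records.

By induction, the buffer holds the first $\tau$ processed surgeries of each OR in their original order, or all of them if there are fewer. At most $K$ such surgeries exist, so step 3 discards only blanks.

Finally, put the $m$ headers before the buffer and sort once more. Each header is now followed by the at most $\tau$ surgeries of its OR with the largest deviations, and the blanks come last. Let $e_\ell$ and $h_\ell$ be the value and the flag in position $\ell$. All of these steps together have size $O(n\log^3(2m\tau))$. This is $O(n\sqrt{m\tau})$, and hence $O(n(m+\tau))$.

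For $1\le\ell\le K+m$ and $0\le k\le\tau$, impose

$$
\begin{aligned}
&\pi_{0,k}=\rho_{0,k}=0,\qquad\beta\ge\pi_{K+m,\tau},\\
&\pi_{\ell,k}\ge\pi_{\ell-1,k},\qquad\pi_{\ell,k}\ge\rho_{\ell,k},\\
&\rho_{\ell,k}\ge\pi_{\ell-1,k}+e_\ell-H(1-h_\ell),\\
&\rho_{\ell,k}\ge\rho_{\ell-1,k}-Hh_\ell,\\
&\rho_{\ell,k}\ge\rho_{\ell-1,k-1}+e_\ell-Hh_\ell\qquad(k\ge1).
\end{aligned}\tag{7}
$$

This system has size $O(n\tau)$, and (1) has size $O(mn)$.

Fix $(\mathbf x,\mathbf y)\in X$. Regard the variables $\pi,\rho$ as the nodes of an acyclic digraph and the inequalities between them as its arcs. The least feasible $\beta$ is the length of a longest path from layer $0$ to $\pi_{K+m,\tau}$.

A path collects each $e_\ell$ at most once. If it pays a penalty $H$, its length is therefore at most $0$. A path without penalties enters the $\rho$-nodes only at a header, where it collects $a_j$, and leaves them before the next header. In between it may collect any of the retained deviations of OR $j$, each of which raises $k$ by one.

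The lengths of the paths without penalties are thus exactly the numbers

$$\sum_{j\in J}\Big(a_j+\sum_{i\in S}d_i^\circ y_{i,j}\Big),$$

where $J\subseteq M$ and $S$ consists of at most $\tau$ retained surgeries. Some worst case delays only retained surgeries, so the largest of these numbers is $F(\mathbf x,\mathbf y)\ge0$. □

### 3.2 A formulation for bounded integer data

**Proposition 3.** *If $U$ and all $d_i^l,d_i^\circ$ are integers bounded by a fixed polynomial in $n$, then 2SRSSP has an exact formulation of size $O(mn\log^4n)$.*

*Proof.* A multitape Turing machine that runs for $T$ steps on inputs of a given length can be simulated by an efficiently constructible circuit with $O(T\log T)$ gates (Pippenger and Fischer 1979). It suffices to compute $F$ on $X$ in $O(mn\log^3n)$ steps. We then encode the circuit by (5) and bound $\beta$ from below by the number that its output bits represent.

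All numbers below have $O(\log n)$ bits. Let $A_j=\{i:y_{i,j}=1\}$ and $\varphi_j(k)=a_j+\mu_k(A_j)$. We present the input OR by OR, with the surgeries ordered by deviation. One scan per OR then gives $\varphi_j(0),\dots,\varphi_j(\tau)$. We have $F=V_m(\tau)$, where $V_0=0$ and

$$V_j(l)=\max\Big\{V_{j-1}(l),\ \max_{0\le k\le l}\big(V_{j-1}(k)+\varphi_j(l-k)\big)\Big\}.$$

We evaluate the inner maximum by monotone matrix search (see Aggarwal et al. 1987). Let $k(l)$ be its smallest maximizer. For $k<k'\le l<l'$, concavity of $\varphi_j$ gives

$$\varphi_j(l'-k')-\varphi_j(l-k')\ge\varphi_j(l'-k)-\varphi_j(l-k).$$

So if $k'$ is strictly better than $k$ at $l$, it is also strictly better at $l'$. Hence $k(l)$ is non-decreasing.

Compute $k(0)$ and $k(\tau)$ directly. In each of $O(\log n)$ rounds, treat the midpoint of every gap between consecutive treated values $l^-<l^+$. Its maximizer lies in $[k(l^-),k(l^+)]$, so a round has $O(\tau)$ candidate pairs $(l,k)$ in total. A constant number of merge sorts and scans attach $V_{j-1}(k)$ and $\varphi_j(l-k)$ to these pairs and extract the maxima. This takes $O(\tau\log^2n)$ steps per round. The total is $O(mn\log n+m\tau\log^3n)$. □

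## 4 Strengthening the formulations

We strengthen an exact formulation by appending a scaled dual of a relaxation of the *second-stage* problem. The relaxation has to be accurate only at binary assignments, where the second stage has a knapsack structure.

Call a polytope $W\subseteq\mathbb R^m\times\mathbb R^{n\times m}$ *admissible* if, for every $J\subseteq M$ and every scenario $S$, it contains the point with $\zeta_j=\mathbb 1[j\in J]$ and $w_{i,j}=\mathbb 1[i\in S,\,j\in J]$. Define

$$G_W(\mathbf x,\mathbf y)=\max_{(\boldsymbol\zeta,\mathbf w)\in W}\ \sum_{j\in M}\Big(a_j\zeta_j+\sum_{i\in N}d_i^\circ y_{i,j}w_{i,j}\Big).\tag{8}$$

**Lemma 2.** *Let $W$ be an admissible polytope that is the projection of a linear system of size $\sigma$. Suppose that $G_W\le\gamma F$ on $X$. Then any exact formulation can be made $\gamma$-strong, and kept exact, by appending $O(\sigma)$ variables and constraints.*

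*Proof.* Write (8) as $\max\{\mathbf c(\mathbf x,\mathbf y)^\top\mathbf p:A\mathbf p\le\mathbf b\}$, where $\mathbf c$ is linear and $A,\mathbf b$ are constant. Append

$$\gamma\beta\ge\mathbf b^\top\boldsymbol\psi,\qquad A^\top\boldsymbol\psi=\mathbf c(\mathbf x,\mathbf y),\qquad\boldsymbol\psi\ge0.$$

By LP duality, this system is feasible exactly when $\gamma\beta\ge G_W(\mathbf x,\mathbf y)$. On $X$, that inequality follows from $\beta\ge F$, so exactness is preserved. Admissibility gives $G_W\ge F$ on all of $\bar X$, so the new formulation is $\gamma$-strong. □

To bound $G_W$, fix $(\mathbf x,\mathbf y)\in X$ and write $F$ for $F(\mathbf x,\mathbf y)$. The sets $A_j=\{i:y_{i,j}=1\}$ partition $N$. Extend $\varphi_j$ to real $s\ge0$ by the non-decreasing function

$$\varphi_j(s)=a_j+\max\Big\{\sum_{i\in A_j}d_i^\circ\chi_i\ \Big|\ \boldsymbol\chi\in[0,1]^{A_j},\ \sum_i\chi_i\le s\Big\}.$$

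**Lemma 3.** *Let $\mathbf s\in[0,\tau]^m$.*

*(i) If $J\subseteq M$ and $\sum_{j\in J}s_j\le\tau$, then $\sum_{j\in J}\varphi_j(s_j)\le F$. In particular, $\varphi_j(s_j)\le F$ for each $j$.*

*(ii) If $\boldsymbol\zeta\in[0,1]^m$ and $\sum_j\zeta_js_j\le\tau$, then*

$$\sum_{j\in M}\zeta_j\varphi_j(s_j)\le F+\max_{j:\,0<\zeta_j<1}\varphi_j(s_j)^+,$$

*where an empty maximum is $0$.*

*Proof.* (i) The maximizers that define $\varphi_j(s_j)$ for $j\in J$ combine into a point of $\{\boldsymbol\chi\in[0,1]^N:\sum_i\chi_i\le\tau\}$. This polytope has binary vertices. At each vertex, $\sum_{j\in J}(a_j+\sum_{i\in A_j}d_i^\circ\chi_i)\le F$.

(ii) Fix $\mathbf s$ and the integer entries of $\boldsymbol\zeta$. Maximize the left-hand side over the other entries, subject to their bounds and to $\sum_j\zeta_js_j\le\tau$. An optimal vertex has at most one fractional entry. Apply (i) to the entries equal to $1$. □

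### 4.1 A factor of two

Let $W_1$ be the projection onto $(\boldsymbol\zeta,\mathbf w)$ of the system

$$0\le w_{i,j}\le\zeta_j\le1,\qquad w_{i,j}\le r_i,\qquad\sum_{i\in N}w_{i,j}\le\tau\zeta_j,\qquad\sum_{i\in N}r_i\le\tau.\tag{9}$$

This is a linearization of the kind used by Ardestani-Jaafari and Delage (2016, 2021). Taking $r_i=\mathbb 1[i\in S]$ shows that it is admissible.

**Theorem 1.** *2SRSSP has an exact $2$-strong formulation of size $O(n(m+\tau))$. If $U$ and all $d_i^l,d_i^\circ$ are integers bounded by a fixed polynomial in $n$, it also has one of size $O(mn\log^4n)$. Both can be constructed in polynomial time.*

*Proof.* Fix $(\mathbf x,\mathbf y)\in X$ and a solution of (9). Put $s_j=\sum_{i\in A_j}w_{i,j}/\zeta_j$ if $\zeta_j>0$, and $s_j=0$ otherwise. Then $s_j\le\tau$ and $\sum_j\zeta_js_j\le\sum_ir_i\le\tau$.

Since $w_{i,j}\le\zeta_j$, the objective of (8) is at most $\sum_j\zeta_j\varphi_j(s_j)$. By Lemma 3 this is at most $2F$. System (9) has size $O(mn)$, so Lemma 2 and Propositions 2 and 3 give the result. □

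### 4.2 A factor of $1+\varepsilon$

The loss in Lemma 3(ii) comes from a single fractional OR. To make it small, we must resolve the ORs with large overtime. Few ORs can reach a large overtime on a small share of the budget. The remaining ones need a large share, so a random sample of the delayed surgeries is likely to reveal them. We build such a sample into the relaxation.

Fix an integer $\kappa\ge2$, and set

$$\lambda=\lceil2\log_2\kappa\rceil,\qquad q=2\kappa\lambda.$$

Introduce a variable $p_R(J,\mathbf t)\ge0$ for all $J\subseteq R\subseteq M$ with $|R|\le q+\kappa$ and all $\mathbf t\in N^{2q}$. It represents the probability that $J$ is the set of ORs in $R$ whose overtime is counted, and that $2q$ uniform draws from the scenario yield $\mathbf t$. Impose

$$\sum_{\mathbf t}p_\emptyset(\emptyset,\mathbf t)=1,\tag{10a}$$

$$p_R(J,\mathbf t)=p_{R\cup\{j\}}(J,\mathbf t)+p_{R\cup\{j\}}(J\cup\{j\},\mathbf t)\qquad(j\notin R,\ |R|<q+\kappa),\tag{10b}$$

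$$p_R(J,\mathbf t)=p_R(J,\mathbf t')\qquad(\mathbf t'\text{ obtained from }\mathbf t\text{ by swapping two entries}),\tag{10c}$$

$$\tau\,p_R(J,\mathbf t)\le\sum_{i\in N}p_R\big(J,(t_1,\dots,t_{2q-1},i)\big).\tag{10d}$$

Let $W_\kappa$ be the image of this polytope under the map

$$\zeta_j=\sum_{\mathbf t}p_{\{j\}}(\{j\},\mathbf t),\qquad w_{i,j}=\tau\sum_{\mathbf t:\,t_{2q}=i}p_{\{j\}}(\{j\},\mathbf t).\tag{11}$$

For $J^*\subseteq M$ and a scenario $S$, the choice $p_R(J,\mathbf t)=\tau^{-2q}\,\mathbb 1[J=J^*\cap R,\ \mathbf t\in S^{2q}]$ satisfies (10) and maps to the point associated with $(J^*,S)$. Hence $W_\kappa$ is admissible.

A general solution of (10) need not come from a distribution over scenarios. The next proof uses only the linear constraints.

**Proposition 4.** *On $X$, we have $G_{W_\kappa}\le(1+2/\kappa)F$.*

*Proof.* Fix $(\mathbf x,\mathbf y)\in X$ and a solution $p$ of (10).

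*Step 1: conditioning.* Let

$$R_0=\{j\in M:\varphi_j(\tau/\kappa)>F/\kappa\}.$$

Any $\kappa$ members of $R_0$ would violate Lemma 3(i), so $|R_0|\le\kappa-1$.

Write $\mathbf t=(\mathbf u,\mathbf v)$ with $\mathbf u,\mathbf v\in N^q$. Let $c_j(\cdot)$ count the entries of a sequence that lie in $A_j$, with multiplicity. Put

$$R(\mathbf u)=R_0\cup\{j:c_j(\mathbf u)>0\},$$

so that $|R(\mathbf u)|<q+\kappa$. An *observation* is a pair $\omega=(\mathbf u,J)$ with $J\subseteq R(\mathbf u)$. Define

$$p^\omega(\mathbf v)=p_{R(\mathbf u)}(J,\mathbf t),\qquad p_j^\omega(\mathbf v)=\begin{cases}0&\text{if }j\in R(\mathbf u)\setminus J,\\ p_{R(\mathbf u)\cup\{j\}}(J\cup\{j\},\mathbf t)&\text{otherwise.}\end{cases}$$

Repeated use of (10b) gives

$$0\le p_j^\omega\le p^\omega,\qquad\sum_{J\subseteq R(\mathbf u)}p^{(\mathbf u,J)}(\mathbf v)=p_\emptyset(\emptyset,\mathbf t),\qquad\sum_{J\subseteq R(\mathbf u)}p_j^{(\mathbf u,J)}(\mathbf v)=p_{\{j\}}(\{j\},\mathbf t).\tag{12}$$

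The numbers $P^\omega=\sum_{\mathbf v}p^\omega(\mathbf v)$ therefore sum to $1$. Discard the observations with $P^\omega=0$. For the others, set

$$\zeta_j^\omega=\frac1{P^\omega}\sum_{\mathbf v}p_j^\omega(\mathbf v),\qquad\chi_{i,j}^\omega=\frac{\tau}{P^\omega\zeta_j^\omega}\sum_{\mathbf v:\,v_q=i}p_j^\omega(\mathbf v),\qquad s_j^\omega=\sum_{i\in A_j}\chi^\omega_{i,j},$$

with $\chi_{i,j}^\omega=0$ when $\zeta_j^\omega=0$.

By construction, $\zeta_j^\omega\in[0,1]$ and $s_j^\omega\le\tau$. Moreover, $\zeta_j^\omega\in\{0,1\}$ for $j\in R(\mathbf u)$. Summing (10d) over $v_1,\dots,v_{q-1}$ gives $\chi^\omega_{i,j}\le1$. Since the $A_j$ partition $N$ and $p_j^\omega\le p^\omega$,

$$\sum_j\zeta_j^\omega s_j^\omega=\frac\tau{P^\omega}\sum_j\ \sum_{\mathbf v:\,v_q\in A_j}p_j^\omega(\mathbf v)\le\tau.$$

By (11) and (12), the objective of (8) equals

$$\sum_\omega P^\omega\sum_j\zeta_j^\omega\Big(a_j+\sum_{i\in A_j}d_i^\circ\chi_{i,j}^\omega\Big)\ \le\ \sum_\omega P^\omega\sum_j\zeta_j^\omega\varphi_j(s_j^\omega).\tag{13}$$

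*Step 2: rounding.* Let

$$B^\omega=\{j\notin R(\mathbf u):s_j^\omega>\tau/\kappa\}.$$

These are the ORs that use a large share of the budget but were missed by the sample. By Lemma 3(i), each of them contributes at most $\zeta_j^\omega F$ to the inner sum on the right of (13).

If $j\notin B^\omega$ and $\zeta_j^\omega$ is fractional, then $j\notin R(\mathbf u)$. Thus $j\notin R_0$ and $s_j^\omega\le\tau/\kappa$, which gives $\varphi_j(s_j^\omega)\le F/\kappa$. Apply Lemma 3(ii) with the entries in $B^\omega$ set to zero. It follows that (13) is at most

$$\Big(1+\frac1\kappa+\Delta\Big)F,\qquad\text{where }\Delta=\sum_\omega\sum_{j\in B^\omega}P^\omega\zeta_j^\omega.\tag{14}$$

*Step 3: bounding $\Delta$.* By (10c), $p_j^\omega$ is symmetric in the entries of $\mathbf v$. For $j\in B^\omega$, this gives

$$\sum_{\mathbf v}p_j^\omega(\mathbf v)\,c_j(\mathbf v)=\frac{q\,s_j^\omega}\tau P^\omega\zeta_j^\omega\ge2\lambda P^\omega\zeta_j^\omega.$$

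Consequently,

$$\lambda P^\omega\zeta_j^\omega\le\sum_{\mathbf v}p_j^\omega(\mathbf v)\big(c_j(\mathbf v)-\lambda\big)\le\sum_{\mathbf v}p^\omega(\mathbf v)\big(c_j(\mathbf v)-\lambda\big)^+.$$

Every $j\in B^\omega$ has $c_j(\mathbf u)=0$. Summing over $\omega$ and $j$ and using (12), we obtain

$$\lambda\Delta\le\sum_{\mathbf t=(\mathbf u,\mathbf v)}p_\emptyset(\emptyset,\mathbf t)\sum_j\mathbb 1[c_j(\mathbf u)=0]\,\big(c_j(\mathbf t)-\lambda\big)^+.$$

By (10a) and (10c), $p_\emptyset(\emptyset,\cdot)$ is a probability distribution that is invariant under permutations of the $2q$ positions. A uniformly random permutation sends $c$ given positions into the second half with probability $\binom qc/\binom{2q}c\le2^{-c}$. Averaging over permutations yields

$$\lambda\Delta\le\sum_{\mathbf t}p_\emptyset(\emptyset,\mathbf t)\sum_j2^{-c_j(\mathbf t)}\big(c_j(\mathbf t)-\lambda\big)^+.$$

For each $\mathbf t$, at most $2q/\lambda=4\kappa$ terms of the inner sum are nonzero. Each is at most $2^{-\lambda-1}$, because $r2^{-r}\le1/2$ for integers $r\ge1$. Hence $\lambda\Delta\le2\kappa2^{-\lambda}\le2/\kappa$. As $\lambda\ge2$, we get $\Delta\le1/\kappa$, and (14) completes the proof. □

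**Theorem 2.** *For every $\varepsilon\in(0,1]$, 2SRSSP has an exact $(1+\varepsilon)$-strong formulation of size $n^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ whose relaxation is contained in that of* `zF+L`*. It can be constructed in time polynomial in this size and the input length. Under any further constraints on $(\mathbf x,\mathbf y)$, its LP bound is at least $1/(1+\varepsilon)$ times that of the hybrid of* `zF+L` *with all $\binom n\tau$ scenarios.*

*Proof.* Take $\kappa=\lceil2/\varepsilon\rceil$, so that $q=O(\varepsilon^{-1}\log(2/\varepsilon))$. System (10) has at most $(2m+1)^{q+\kappa}n^{2q}$ variables and $O(m+q^2)$ constraints per variable. Apply Lemma 2 and Proposition 4 to the formulation of Lemma 1.

For the last claim, let $(\mathbf x,\mathbf y,\beta)$ lie in the resulting relaxation. Then $(1+\varepsilon)\beta\ge\max\{\Lambda,F\}$. So $(\mathbf x,\mathbf y,(1+\varepsilon)\beta)$ is feasible for the full hybrid, and it costs at most $1+\varepsilon$ times as much. □

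## 5 Lower bound on the size of strong formulations

We show that the scenario constraints contain the odd-set inequalities of matching. Let $\mathcal P_\nu$ be the convex hull of the matchings of the complete graph on $V=\{1,\dots,\nu\}$. We use two results.

- (Edmonds 1965.) $\mathcal P_\nu$ is described by $\boldsymbol\xi\ge0$, the degree constraints $\sum_{k\ne j}\xi_{jk}\le1$, and the inequalities $\sum_{\{j,k\}\subseteq T}\xi_{jk}\le(|T|-1)/2$ for odd sets $T\subseteq V$.
- (Sinha 2018, Theorem 1.2, extending Rothvoss 2017.) There is an absolute constant $\alpha\in(0,1)$ with the following property. If $2/\nu\le\varepsilon\le1$ and $\mathcal K$ is a polytope with $\mathcal P_\nu\subseteq\mathcal K\subseteq(1+\varepsilon)\mathcal P_\nu$, then every extended formulation of $\mathcal K$ has at least $\binom\nu{\lfloor\alpha/\varepsilon\rfloor}$ inequalities.

**Theorem 3.** *Let $\nu\ge3$ and $2/\nu\le\varepsilon\le1$. There is an instance with $n=4\nu$, $m=2\nu$, $U=1$ and $d_i^l,d_i^\circ\in\{0,1\}$ for which every valid $(1+\varepsilon)$-strong formulation has size at least*

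$$\frac1\nu\binom\nu{\lfloor\alpha/\varepsilon\rfloor}-\nu.$$

*In particular, the worst-case size is $n^{\Omega(1/\varepsilon)}$ for sufficiently small fixed $\varepsilon$, and it is $2^{\Omega(n)}$ for valid $1$-strong formulations.*

*Proof.* Surgeries $1,\dots,m$ have $d^l=d^\circ=0$. For each $j\in V$, add a surgery $u_j$ with $(d^l,d^\circ)=(0,1)$ and a surgery $f_j$ with $(d^l,d^\circ)=(1,0)$. We consider one instance for each odd $\tau$ with $3\le\tau\le\nu$. Let $Q_\tau$ be the relaxation of a smallest valid $(1+\varepsilon)$-strong formulation of that instance.

For an edge vector $\boldsymbol\xi$, put $\eta_j=\sum_{k>j}\xi_{jk}$. Define an affine map $\mathbf y(\boldsymbol\xi)$ by setting $y_{j,j}=1$ for $j\in M$ and, for $j\in V$,

$$y_{u_j,j}=\eta_j,\qquad y_{u_j,k}=\xi_{kj}\ \ (k<j),\qquad y_{u_j,\nu+j}=1-\sum_{k\ne j}\xi_{jk},$$

$$y_{f_j,j}=1-\eta_j,\qquad y_{f_j,\nu+j}=\eta_j.$$

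All other entries are zero. Let $\mathcal K$ be the polytope of all $\boldsymbol\xi\ge0$ that satisfy the degree constraints and

$$\Big(\mathbf 1,\ \mathbf y(\boldsymbol\xi),\ \frac{\tau-1}2\Big)\in Q_\tau\qquad\text{for all odd }\tau\text{ with }3\le\tau\le\nu.$$

First, let $\boldsymbol\xi$ be a matching. Then $(\mathbf 1,\mathbf y(\boldsymbol\xi))\in X$. Disregard the surgeries $1,\dots,m$, which take no time. For each matching edge $\{j,k\}$ with $j<k$, OR $j$ holds exactly $u_j$ and $u_k$. Every other OR holds at most one surgery and has no overtime.

Each unit of overtime thus needs two delays of its own. As $\tau$ is odd, $F\le(\tau-1)/2$. Validity gives $\boldsymbol\xi\in\mathcal K$, so $\mathcal P_\nu\subseteq\mathcal K$.

Second, let $\boldsymbol\xi\in\mathcal K$, and let $T\subseteq V$ have odd cardinality $\tau\ge3$. For $j\in T$ we have $a_j=-\eta_j$. Use the scenario $\{u_j:j\in T\}$ and count only the ORs in $T$. Strength gives

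$$(1+\varepsilon)\frac{\tau-1}2\ge F(\mathbf 1,\mathbf y(\boldsymbol\xi))\ge\sum_{j\in T}\Big(-\eta_j+\eta_j+\sum_{k\in T,\,k>j}\xi_{jk}\Big)=\sum_{\{j,k\}\subseteq T}\xi_{jk}.$$

By Edmonds' description, $\mathcal K\subseteq(1+\varepsilon)\mathcal P_\nu$.

The definition of $\mathcal K$ gives an extended formulation that consists of at most $\nu^2$ inequalities together with fewer than $\nu$ of the chosen formulations. By Sinha's theorem, one of these has at least the stated size. For the claim about $1$-strong formulations, take $\varepsilon=2/\nu$. □

Theorem 3 also limits the approach of dualizing a fixed relaxation of the second stage. If $W$ is admissible and $G_W=F$ on $X$, then $\beta\ge G_W$ defines a valid $1$-strong formulation. In the worst case, every linear description of such a $W$ therefore has exponential size.

## 6 Conclusion

*2SRSSP* has an exact $2$-strong formulation of size $O(n(m+\tau))$. The compact longest path formulation has size $\Theta(mn\tau)$, and its strength factor can be $m/3$ or more. Any fixed factor above $1$ is attainable in polynomial size, while factor $1$ requires exponential size in the worst case.

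These results concern sizes and bounds, and we make no claim about solver times. The small formulations of Theorem 1 are not claimed to dominate `zF+L` at every point. The formulations of Theorem 2 do dominate it, but their exponents are large. It remains open whether the factor $\log(2/\varepsilon)$ can be removed from the exponent, and whether size $O(mn)$ is attainable for all budgets.

## References

Aggarwal A, Klawe MM, Moran S, Shor P, Wilber R (1987) Geometric applications of a matrix-searching algorithm. *Algorithmica* 2:195–208.

Ardestani-Jaafari A, Delage E (2016) Robust optimization of sums of piecewise linear functions with application to inventory problems. *Operations Research* 64(2):474–494.

Ardestani-Jaafari A, Delage E (2021) Linearized robust counterparts of two-stage robust optimization problems with applications in operations management. *INFORMS Journal on Computing* 33(3):1138–1161.

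Avis D, Bremner D, Tiwary HR, Watanabe O (2019) Polynomial size linear programs for problems in P. *Discrete Applied Mathematics* 265:22–39.

Bansal A, Berg BP, Huang YL (2021) A value function-based approach for robust surgery planning. *Computers & Operations Research* 132:105313.

Bansal A, Richard JP, Berg BP, Huang YL (2024) A sequential follower refinement algorithm for robust surgery scheduling. *INFORMS Journal on Computing* 36(3):918–937.

Bansal A, Richard JP, Berg BP, Huang YL (2025) Mixed integer linear programming formulations for robust surgery scheduling. Preprint, *Optimization Online*.

Batcher KE (1968) Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 307–314.

Bazzi A, Fiorini S, Huang S, Svensson O (2017) Small extended formulation for knapsack cover inequalities from monotone circuits. *ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1609.03737.

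Bienstock D (2008) Approximate formulations for 0-1 knapsack sets. *Operations Research Letters* 36(3):317–320.

Denton BT, Miller AJ, Balasubramanian HJ, Huschka TR (2010) Optimal allocation of surgery blocks to operating rooms under uncertainty. *Operations Research* 58(4):802–816.

Edmonds J (1965) Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards* 69B:125–130.

Goemans MX (2015) Smallest compact formulation for the permutahedron. *Mathematical Programming* 153(1):5–11.

Goldberg N, Poss M, Marmor YN (2026) Robust extensible bin packing and a convex knapsack problem. arXiv:2510.23765.

Haussler D, Welzl E (1987) ε-nets and simplex range queries. *Discrete & Computational Geometry* 2:127–151.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

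Neyshabouri S, Berg BP (2017) Two-stage robust optimization approach to elective surgery and downstream capacity planning. *European Journal of Operational Research* 260(1):21–40.

Pippenger N, Fischer MJ (1979) Relations among complexity measures. *Journal of the ACM* 26(2):361–381.

Rothvoss T (2017) The matching polytope has exponential extension complexity. *Journal of the ACM* 64(6):41.

Sahni S (1975) Approximate algorithms for the 0/1 knapsack problem. *Journal of the ACM* 22(1):115–124.

Sherali HD, Adams WP (1990) A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* 3(3):411–430.

Sinha M (2018) Lower bounds for approximating the matching polytope. *ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1711.10145.

Valiant LG (1982) Reducibility by algebraic projections. *L'Enseignement Mathématique* 28:253–268.

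Zeng B, Zhao L (2013) Solving two-stage robust optimization problems using a column-and-constraint generation method. *Operations Research Letters* 41(5):457–461.
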